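# ON STRICT AND NONSTRICT JACOBIAN CONDITIONS IN NONLINEAR COMPLEMENTARITY THEORY

Claude

*Autonomous unpublished manuscript*

Megiddo and Kojima asked for strict inequalities on Jacobians that guarantee uniqueness in the nonlinear complementarity problem and become necessary when relaxed. We read relaxation as passage to the limit, uniformly on compact sets, and answer the question in this form.

The limits of mappings with positively bounded Jacobians are exactly the continuous $P_0$-functions, in every dimension.

Call a $C^\infty$ mapping regular if its normal map is norm-coercive and each principal minor of its Jacobian is positive on the corresponding face of the orthant. In every dimension, each $C^\infty$ mapping whose problems have at most one solution is a limit of regular mappings. The same holds for all continuous mappings if and only if the dimension is at most three. From dimension four on, there are globally uniquely solvable problems that lose uniqueness under every sufficiently accurate $C^\infty$ approximation. From dimension seven on, the result for $C^\infty$ mappings fails if the derivatives must converge as well.

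## 1. Introduction

Our subject is the following family of problems, generated by a continuous mapping $f:\mathbf R^n_+\to\mathbf R^n$.

**Problem 1.1** (The complementarity problem $\mathrm{CP}(f,q)$). Given $q\in\mathbf R^n$, find $x\ge0$ with $f(x)+q\ge0$ and $x^{\mathrm T}(f(x)+q)=0$.

**Definition 1.2.** The mapping $f$ has the *uniqueness property* if $\mathrm{CP}(f,q)$ has at most one solution for each $q$. It is *globally uniquely solvable* (GUS) if there is exactly one solution for each $q$.

For affine $f$, the GUS property amounts to positivity of all principal minors [29]. For differentiable $f$, let $J_S(x)$ be the principal minor of the Jacobian at $x$ indexed by $S\subset N=\{1,\dots,n\}$. Let $\mathbf R^S_+$ be the closed face of the orthant spanned by the coordinates in $S$. The linear criterion then splits into sufficient conditions and a much weaker necessary one.

**Theorem 1.3** (Known sufficient conditions [5, 17, 20]). *Each of the following implies that $f$ is* GUS.

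(i) (Cottle) *$f$ is differentiable, and for some $\delta>0$ we have $\delta\le J_S(x)\le\delta^{-1}$ for all $S$ and all $x\ge0$.*

(ii) (Moré) *For some $c>0$, $\max_i(x_i-y_i)(f_i(x)-f_i(y))\ge c\|x-y\|^2$ for all $x,y\ge0$.*

(iii) (Megiddo and Kojima) *$f$ is differentiable, and for some $\epsilon>0$ we have $J_{S\cup\{i\}}(x)\ge\epsilon J_S(x)$ for all $S$, $i\notin S$ and $x\ge0$, where $J_\emptyset=1$.*

**Theorem 1.4** (The known necessary condition [17, Theorem 4.1]). *If $f$ is differentiable and has the uniqueness property, then $J_S(x)\ge0$ for every $S$ and every $x\in\mathbf R^S_+$.*

Megiddo and Kojima [17, Section 7] ask whether this gap can be closed by a condition that is sufficient with strict inequalities and necessary with nonstrict ones. Some interpretation is needed. For continuously differentiable $f$, the condition "$J_S(0)>0$ and $J_S(x)^2>0$ for all $S,x$" meets the letter of the request and teaches nothing. Nor can one simply reverse Theorem 1.4, since a nonnegative Jacobian need not come from positive ones even approximately, as $z\mapsto z^2$ shows [27]. We therefore ask which mappings are *limits* of mappings that satisfy the strict inequalities.

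Throughout, *smooth* means $C^\infty$ up to the boundary, and limits are uniform on compact sets unless stated otherwise. The *extension*, or normal map, of $f$ is
$$F(x)=f(x^+)+x^-,\qquad x_i^+=\max(x_i,0),\quad x_i^-=\min(x_i,0).\tag{1.1}$$
The solutions of $\mathrm{CP}(f,q)$ correspond bijectively to those of $F(x)=-q$. Thus the uniqueness property says that $F$ is injective, and $f$ is GUS exactly when $F$ is a homeomorphism of $\mathbf R^n$ [17, Theorem 2.1].

**Definition 1.5.** A smooth mapping $f$ is *regular* if $\|F(x)\|\to\infty$ as $\|x\|\to\infty$ and
$$J_S(x)>0\quad\text{for all }\emptyset\ne S\subset N\text{ and all }x\in\mathbf R^S_+.\tag{1.2}$$

By (1.2), every solution is strongly regular in the sense of Robinson [28], so $F$ is locally injective. Regular mappings are therefore GUS by [17, Theorem 2.3]; compare Kojima and Saigal [15]. Every sufficient condition that survives small local $C^1$ perturbations must imply (1.2). Indeed, a vanishing minor can be perturbed to a negative one, contrary to Theorem 1.4.

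We prove the following.

(A) Each of the three classes in Theorem 1.3 has as its closure the class of all continuous $P_0$-functions (Theorem 3.1).

(B) A continuous mapping with the uniqueness property is a limit of regular mappings if $n\le3$, or if its principal subfunctions in four variables are smooth (Theorem 4.3). Consequently, a smooth mapping has the uniqueness property if and only if it is such a limit and all solutions are isolated (Corollary 4.4).

(C) For each $n\ge4$, some continuous GUS mapping is not a limit of smooth mappings with the uniqueness property (Example 5.1). For each $n\ge7$, some smooth GUS mapping is not a $C^1$ limit of mappings satisfying (1.2) (Example 5.2).

Result (A) is a converse to the theorem of Gale and Nikaido [11], in the form given by Moré and Rheinboldt [21]. For continuously differentiable $P_0$-functions, $P$-matrix Jacobians are obtained by the familiar regularization $f(x)+\epsilon x$ (see [9]). That device does not smooth a continuous function, and mollification is not available because the $P_0$-functions do not form a convex set.

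The closest earlier work to (B) and (C) concerns equations. Homeomorphisms of $\mathbf R^n$ can be approximated by diffeomorphisms for $n\le3$ [19, 24] and for $n\ge5$ [4, 14], but not for $n=4$ [7]; see also [23]. We use this theory, and two further things are needed. The approximation has to preserve the form (1.1), which involves all faces of the orthant at once. Since every orthant of dimension at least four has four-dimensional faces, we also have to show that a *smooth* injective mapping in four variables, however degenerate its Jacobian, can be approximated by embeddings. That proof borrows the idea of pulling back a cell decomposition from Cohen [3] and the cancellation idea of Mazur [16].

## 2. Preliminaries

We write $|x|$ for the maximum norm, $e^i$ for the unit vectors, $e=(1,\dots,1)$, and $x^S$ for the restriction of $x$ to $S$. The *principal subfunction* $f_S:\mathbf R^S_+\to\mathbf R^S$ is $f_S(y)=f(y,0)^S$. In any space $\mathbf R^S$ let
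$$C_r=\{x: x_i\le r\text{ for all }i\}.$$
A smooth mapping is an *embedding* on a set if it is injective there and its Jacobian is nonsingular there. The results that we quote from topology are stated in the Appendix as (T1)–(T5).

A continuous $H:\mathbf R^S\to\mathbf R^S$ is called *$c$-straight* if, for each $i$, the vector $H(x)-x$ does not depend on $x_i$ in the half-space $x_i\le c$. The $0$-straight mappings are exactly the extensions (1.1). For $T\subset S$, define $H_T(x^T)=H(x)^T$, where the coordinates of $x$ outside $T$ are given any values $\le c$. Then $F_T$ is the extension of $f_T$. In the half-space $x_i\le c$ we have
$$H(x)=\big(H_{S\setminus i}(x^{S\setminus i}),\;x_i+\eta(x^{S\setminus i})\big)\tag{2.1}$$
for some function $\eta$. Hence the subfunctions of an injective straight mapping are injective. Also, if $H$ is smooth and $H_{S\setminus i}$ is an embedding on $C_r$, then $H$ is an embedding on $C_r\cap\{x_i\le c\}$.

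**Lemma 2.1.** *Let $\Phi$ be $c$-straight and let $r>c$.*

(i) *If $\Phi$ is injective, then for each $\alpha>0$ there is $\beta>0$ such that $x,y\in C_r$ and $|\Phi(x)-\Phi(y)|\le\beta$ imply $|x-y|<\alpha$.*

(ii) *Let $c'<c$ and $k\ge0$, and suppose that $\Phi_S$ is smooth whenever $|S|\le k$. Then $\Phi$ is a uniform limit on $C_r$ of smooth $c'$-straight mappings $H$ with $H_S=\Phi_S$ for $|S|\le k$.*

**Proof.** (i) The mapping $\Phi-\mathrm{id}$ takes all its values on $C_r$ in the box $[c,r]^n$, so it is bounded there. Thus $|\Phi(x)-\Phi(y)|\le1$ gives a uniform bound on $|x-y|$. If $x_i,y_i<c$, raise both by the same amount until one equals $c$. This changes neither $x-y$ nor $\Phi(x)-\Phi(y)$. We may therefore assume that $x,y$ lie in a fixed compact set, where the claim is clear.

(ii) Put
$$u^T(x^T)=\sum_{U\subset T}(-1)^{|T\setminus U|}(\Phi-\mathrm{id})(x^U,c,\dots,c).$$
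Then $\Phi=\mathrm{id}+\sum_Tu^T$, and $u^T$ vanishes if $x_i\le c$ for some $i\in T$. The component $u^T_j$ is a combination of values of $\Phi_{T\cup\{j\}}-\mathrm{id}$, so it is smooth when $|T\cup\{j\}|\le k$. Keep these components, and mollify the others with a kernel of small radius less than $c-c'$. ∎

The next lemma allows us to ignore behaviour at infinity.

**Lemma 2.2.** *Let $r\ge1$, and let $H:\mathbf R^n\to\mathbf R^n$ be smooth, $0$-straight and an embedding on $C_{r+2}$. Then $H$ agrees on $[0,r]^n$ with a regular mapping.*

**Proof.** (a) Subtracting a constant, assume $H(0)=0$, so that $H$ is the identity on $C_0$. Put $H_t(x)=H(tx)/t$ for $0<t\le1$, and $H_0=\mathrm{id}$. This is a smooth family of $0$-straight embeddings of $C_{r+2}$. On $C_{r+2}$, both $|H_t-\mathrm{id}|$ and $|\partial_tH_t|$ are bounded by some $M$.

Let $\chi(x)=\prod_j\chi_0(x_j)$, where $0\le\chi_0\le1$ is smooth, equals $1$ up to $r+1$ and vanishes beyond $r+\frac32$. Define a vector field by
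$$V_t(H_t(x))=\chi(x)\,\partial_tH_t(x)\qquad(x\in C_{r+2}),$$
and by zero outside $H_t(C_{r+2})$. The mapping $(t,x)\mapsto(t,H_t(x))$ is a proper embedding, so $V$ is smooth. Also $|V|\le M$. The time-one flow $K_1$ of $V$ is a diffeomorphism of $\mathbf R^n$ that equals $H$ on $C_{r+1}$.

If $y=H_t(x)$ with $x\in C_{r+2}$ and $y_i\le-M$, then $x_i\le0$. By (2.1), $V_t(y)$ is therefore independent of $y_i$ in the half-space $y_i\le-M$. Trajectories starting in $y_i\le-2M$ stay in that half-space, so $K_1$ is $(-2M)$-straight.

(b) Choose smooth nonincreasing functions $a$ and $\beta$ that pass from $1$ to $0$ on $[0,1]$ and on $[r,r+1]$, respectively, and are constant elsewhere. Put
$$b(x)=1-\prod_j\beta(x_j),\qquad \Psi_i(x)=x_i-2M\,a(x_i)\,b(x).$$
The mapping $\Psi$ fixes the coordinates that are $\ge1$ and does not increase the others. Hence $b(\Psi(x))=b(x)$. For fixed $b$, the mapping $t\mapsto t-2Mb\,a(t)$ is an increasing diffeomorphism of $\mathbf R$. So $\Psi$ is a diffeomorphism. It is $0$-straight and is the identity on $C_r$.

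Let $K=K_1\circ\Psi$, and consider a half-line $\ell=\{x-se^i:s\ge0\}$ with $x_i=0$. The mapping $\Psi$ translates $\ell$ to a half-line $\ell'$. If $\ell\subset C_{r+1}$, then $\ell'\subset C_{r+1}\cap\{y_i\le0\}$, where $K_1=H$. Otherwise $b=1$ on $\ell$, and $\ell'\subset\{y_i\le-2M\}$. In both cases $K_1$ is a translation on $\ell'$. Thus $K$ is a $0$-straight diffeomorphism, equal to $H$ on $C_r$.

(c) The restriction $g$ of $K$ to $\mathbf R^n_+$ has extension $K$, which is norm-coercive. At $x\in\mathbf R^S_+$, the columns of $DK(x)$ outside $S$ are the unit vectors $e^j$. So the minor $J_S(x)$ of $g$ equals $\det DK(x)$. This determinant never vanishes and equals $1$ on $C_0$, so it is positive. ∎

## 3. On the closure of the known sufficient conditions

Recall that $f$ is a *$P_0$-function* if for all $x\ne y$ there is an $i$ with $x_i\ne y_i$ and $(x_i-y_i)(f_i(x)-f_i(y))\ge0$. It is a *$P$-function* if the last inequality can always be made strict. A differentiable mapping on a rectangle whose principal minors are all positive everywhere is a $P$-function [11, 21].

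**Theorem 3.1.** *For a continuous $f:\mathbf R^n_+\to\mathbf R^n$ the following are equivalent.*

(i) *$f$ is a $P_0$-function.*

(ii) *$f$ is a limit of mappings, each of which satisfies at least one of the conditions of Theorem* 1.3.

(iii) *$f$ is a limit of smooth mappings, each of which satisfies all three conditions and has, at every point, a Jacobian that is triangular after a simultaneous permutation of rows and columns.*

The constants in Theorem 1.3 may depend on the approximating mapping, and the permutation may depend on the point.

**Proof.** Clearly (iii) implies (ii). The mappings in (ii) are $P$-functions. For fixed $x\ne y$, the same index $i$ serves infinitely many of them, and (i) follows in the limit. Now assume (i), and fix $r>0$ and $\epsilon>0$.

(a) Let $\Pi$ be the projection onto $[0,r]^n$, and define
$$p_i(x)=f_i(\Pi x)+\epsilon\tanh x_i\qquad(x\in\mathbf R^n).$$
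This mapping is bounded and continuous, and it is a $P$-function. Indeed, if $\Pi x=\Pi y$, any index with $x_i\ne y_i$ will do. Otherwise use the index supplied by (i) for $\Pi x$ and $\Pi y$.

Let $\sigma$ be the integer part with its jumps filled in: $\sigma(t)=\{\lfloor t\rfloor\}$ for $t\notin\mathbf Z$, and $\sigma(m)=[m-1,m]$ for $m\in\mathbf Z$. For $\eta>0$ and $x\in\mathbf R^n$, consider the system
$$s_i\in\sigma\big(p_i(x-\eta s)/\epsilon\big),\qquad i\in N.\tag{3.1}$$
All its solutions lie in the cube $|s|\le1+\sup|p|/\epsilon$, and Kakutani's theorem gives one.

Suppose that $s\ne s'$ are two solutions, and put $z=x-\eta s$, $z'=x-\eta s'$. Monotonicity of $\sigma$ gives $(z_i-z'_i)(p_i(z)-p_i(z'))\le0$ for every $i$, which is impossible for a $P$-function. So the solution $s(x)$ is unique. It is continuous in $x$, being bounded with a closed graph.

By (3.1), $|\epsilon s(x)-p(x-\eta s(x))|\le\epsilon$. Fix $\eta$ so small that
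$$|\epsilon s(x)-f(x)|\le3\epsilon\qquad\text{on }[0,r]^n.\tag{3.2}$$

(b) Let $A_k=\{x:s_k(x)\notin\mathbf Z\}$, an open set. If $x\in A_k$, then $s_k(x)$ lies strictly inside a jump of $\sigma$. For small $|t|$, the vector $s(x)+te^k$ then solves (3.1) at the point $x+\eta te^k$, because $x-\eta s$ is unchanged. Therefore
$$\partial s/\partial x_k=e^k/\eta\qquad\text{on }A_k.\tag{3.3}$$

Choose $\tau>0$ such that $s$ oscillates by at most $\frac14$ on each closed ball of radius $\tau$ centred in $[0,r+1]^n$. Let $\tilde s$ be a mollification of $s$ with radius $\tau$. If $x\in[0,r+1]^n$ and $\operatorname{dist}(\tilde s_k(x),\mathbf Z)\ge\frac13$, then the ball about $x$ lies in $A_k$. So (3.3) holds for $\tilde s$ at such a point.

(c) Let $\theta$ be smooth and nondecreasing, with $\theta(t)=m$ whenever $m\in\mathbf Z$ and $|t-m|\le\frac13$. Let $\kappa:[0,\infty)\to[0,r+1]$ be smooth, with $0\le\kappa'\le1$ and $\kappa(t)=t$ on $[0,r]$. Applying $\kappa$ coordinatewise, define
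$$g_i(x)=\epsilon x_i+\epsilon\,\theta\big(\tilde s_i(\kappa x)\big).$$
By (3.2), $|g-f|\le(r+5)\epsilon$ on $[0,r]^n$. The Jacobian of $g$ is bounded on $\mathbf R^n_+$.

Fix $x$, and let $I=\{i:\theta'(\tilde s_i(\kappa x))>0\}$. For $i\notin I$, the $i$-th row of $Dg(x)$ is $\epsilon e^i$. For $k\in I$, part (b) shows that the $k$-th column is a multiple of $e^k$, with coefficient at least $\epsilon$. So off-diagonal entries can occur only in positions $(i,k)$ with $i\in I$ and $k\notin I$.

Listing $I$ first makes the matrix triangular. Each principal minor is then a product of diagonal entries, and these are bounded and at least $\epsilon$. This gives conditions (i) and (iii) of Theorem 1.3. It also shows that $g-\frac\epsilon2\mathrm{id}$ is a $P$-function.

(d) It remains to verify Moré's condition. Let $L$ be a Lipschitz constant of $g$, and put $\beta=\min(\frac12,\epsilon/(4L))$. Given $x\ne y$, let $d_i=|x_i-y_i|$. For some $m\in\{1,\dots,n\}$, the interval $(\beta\rho,\rho]$ with $\rho=\beta^m|d|$ contains no $d_i$.

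Let $y'_i=y_i$ if $d_i>\rho$, and $y_i'=x_i$ otherwise. By (c), some $i$ with $d_i>\rho$ satisfies $(x_i-y_i)(g_i(x)-g_i(y'))\ge\frac\epsilon2d_i^2$. Moreover $|g(y)-g(y')|\le L\beta\rho\le\frac\epsilon4d_i$. Hence
$$(x_i-y_i)(g_i(x)-g_i(y))\ge\tfrac\epsilon4\beta^{2n}|x-y|^2.$$
Letting $r\to\infty$ and $r\epsilon\to0$ proves (iii). ∎

**Remark 3.2.** The conditions of Cottle and Moré are independent [17, Examples 6.1 and 6.2], but the theorem shows that they have the same closure. This closure omits some smooth GUS mappings [17, Example 6.3]. To reach those, we turn to (1.2).

## 4. Approximation by regular mappings

We shall treat the faces of the orthant in order of increasing dimension. Two lemmas supply the step for a single face. In both, $c<d<r$ are fixed and
$$U=(c-1,r+1)^k,\qquad L=\{x\in U:\min_ix_i\le c\},$$
$$V=\{x\in(c-2,r+2)^k:\min_ix_i<d\}.$$

**Lemma 4.1.** *Let $k\ne4$, let $\phi:\mathbf R^k\to\mathbf R^k$ be continuous and injective, and let $\epsilon>0$. There is $\delta>0$ with the following property. For every smooth embedding $\psi_0$ of $V$ with $|\psi_0-\phi|<\delta$, there is a smooth embedding $\psi$ of $U$ with $|\psi-\phi|<\epsilon$ and $\psi=\psi_0$ on $L$.*

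**Proof.** Let $A=\{x\in\bar U:\min_ix_i\le(c+d)/2\}$, a compact subset of $V$. The embedding $\psi_0\phi^{-1}$ of the open set $\phi(V)$ moves points by less than $\delta$. For small $\delta$, (T1) gives a homeomorphism $\Theta$ of $\mathbf R^k$ that agrees with it on $\phi(A)$ and moves points by less than $\epsilon/2$. Then $\Theta\phi$ is a topological embedding of $U$ that equals $\psi_0$ near $L$. Sliding in the direction $-e$ deformation retracts $U$ onto $L$. Now apply (T2). ∎

A *grid* of mesh $h$ is a choice of values $a_j+h\mathbf Z$ for each coordinate $j$. It divides $\mathbf R^k$ into closed cubes of all dimensions. It is *transverse* to a smooth mapping $\phi$ if, at every point, those components $\phi_j$ that take grid values have independent differentials. By Sard's theorem this holds for almost every $a$.

A mapping $\psi$ is *adapted* to $\phi$ if $\psi_j-t$ and $\phi_j-t$ have the same sign ($+$, $0$ or $-$) at every point, for every $j$ and every $t\in a_j+h\mathbf Z$. In that case $|\psi-\phi|\le h$.

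**Lemma 4.2.** *Let $k\le4$, and let $\phi:\mathbf R^k\to\mathbf R^k$ be smooth and injective. Let a transverse grid of sufficiently small mesh $h$ be given, and let $\psi_0$ be an adapted smooth embedding of $V$. Then there is a smooth embedding $\psi$ of $U$ with $\psi=\psi_0$ on $L$ and $|\psi-\phi|\le2h$. If $k\le3$, it can be chosen adapted.*

**Proof.** (a) Let $\mathcal K$ consist of the cubes that meet $\phi(\bar U)$, together with their faces. Define $\mathcal K_0$ in the same way from $\phi(\bar L)$. For small $h$, the cubes of $\mathcal K$ lie in the open set $\phi(\mathbf R^k)$, and those of $\mathcal K_0$ lie in $\phi(V)$.

Call the preimage $\sigma=\phi^{-1}(Q)$ of a cube $Q$ a *cell*. It is homeomorphic to $Q$, and by transversality it is a smooth manifold with corners. The cells of $\mathcal K$ cover a neighbourhood of $\bar U$.

The embedding $\psi_0$ maps each cell of $\mathcal K_0$ into its cube, interior to interior and boundary to boundary. It therefore maps the cell onto the cube. We put $\psi=\psi_0$ near these cells.

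(b) We extend $\psi$, by induction on $m\le3$, to a neighbourhood of all cells of dimension at most $m$. It will remain an adapted local diffeomorphism that maps each of these cells diffeomorphically onto its cube. Near a new vertex take $\psi=\phi$, which is a local diffeomorphism there by transversality.

Let $\sigma=\phi^{-1}(Q)$ be a new cell of dimension $m\ge1$. Let $J$ be the set of coordinates that are constant on $Q$, with values $t_j$, and let $I$ be the set of the others. By induction, $\psi^I$ maps a neighbourhood of $\partial\sigma$ in $\sigma$ diffeomorphically onto a neighbourhood of $\partial Q$ in $Q$.

Choose a smooth convex ball $D$ in the interior of $Q$, so large that the rest of $Q$, together with $\partial D$, lies in the latter neighbourhood. The preimage of $\partial D$ bounds a compact smooth manifold $\sigma'\subset\sigma$. Under $\phi$, the set $\sigma'$ becomes a region of $\mathbf R^m$ bounded by a bicollared sphere. By (T3), $\sigma'$ is diffeomorphic to a ball, and the given mapping near $\partial\sigma'$ extends to a diffeomorphism $\sigma'\to D$. Thus $\psi^I$ extends to a diffeomorphism $\sigma\to Q$. Extend it smoothly to a neighbourhood of $\sigma$ in $\mathbf R^k$, leaving it unchanged near $\partial\sigma$.

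For $j\in J$, the functions $\psi_j-t_j$ and $\phi_j-t_j$ have equal signs and nonzero differentials near $\partial\sigma$. Hence
$$\psi_j-t_j=\mu_j\cdot(\phi_j-t_j)$$
there, with $\mu_j$ smooth and positive. Extend $\mu_j$ as a positive function near $\sigma$, and use this formula to define $\psi_j$.

Along $\sigma$, the kernel of $D\psi^J$ is the tangent space of $\sigma$, on which $D\psi^I$ is injective. So $\psi$ is a local diffeomorphism near $\sigma$, and it is adapted on a small enough neighbourhood. Different $m$-cells meet only in their boundaries, so these extensions fit together.

If $k\le3$, we now have an adapted local diffeomorphism that is a bijection from each cell onto its cube. It is therefore injective, and the lemma is proved.

(c) Let $k=4$. For each remaining four-dimensional cell, choose $D$ and $\sigma'$ as in (b). By (T4), $\psi^{-1}$ extends from a neighbourhood of $\partial D$ to a homeomorphism $D\to\sigma'$ that is a diffeomorphism except at one point. We obtain a topological embedding $\psi$ of a neighbourhood of $\bar U$, with $|\psi-\phi|\le h$. It equals $\psi_0$ on $\bar L$, and it is a local diffeomorphism outside a finite set $Z$ disjoint from $\bar L$.

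Join a point of $Z\cap U$ to a point just outside $\bar U$ by a smooth arc that avoids $\bar L$ and the rest of $Z$. Lemma A.1 moves the exceptional point to the far end of the arc, at the cost of an arbitrarily small change of $\psi$ near the arc. After finitely many such moves, $\psi$ is a smooth embedding of $U$ and $|\psi-\phi|\le2h$. ∎

**Theorem 4.3.** *Let $f:\mathbf R^n_+\to\mathbf R^n$ be continuous and have the uniqueness property. Suppose that $n\le3$, or that $f_S$ is smooth for every $S$ with four elements. Then $f$ is a limit of regular mappings.*

**Proof.** (a) Fix $\gamma>0$. Let $\lambda$ be a smooth increasing homeomorphism of $\mathbf R$ that is the identity outside $(-\gamma,\gamma)$ and vanishes at $0$ together with all its derivatives. Put
$$\Phi(x)=F(\lambda(x_1),\dots,\lambda(x_n)).$$
This mapping is injective and $(-\gamma)$-straight. Since $\lambda^+$ and $\lambda^-$ are smooth, $\Phi_S$ is smooth whenever $f_S$ is. Consider the following statement.

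$(\mathrm A_k)$ *For all $c<-\gamma$, $r>0$ and $\epsilon>0$, there is a smooth $c$-straight $H$ such that $|H-\Phi|<\epsilon$ on $C_r$ and $H_S$ is an embedding on $C_r$ for all $|S|\le k$.*

It suffices to prove $(\mathrm A_n)$. For then we apply it with $c=-2\gamma$ and with $r+2$ in place of $r$, where $r\ge1$. The mapping $x\mapsto H(x-2\gamma e)$ satisfies the hypotheses of Lemma 2.2, and it is arbitrarily close to $f$ on $[0,r]^n$ when $\gamma$ and $\epsilon$ are small.

Statement $(\mathrm A_0)$ follows from Lemma 2.1(ii).

(b) We describe the passage from $k-1$ to $k$. Let $c<d<d'<-\gamma$. Suppose that $H$ is smooth, $d'$-straight and close to $\Phi$ on $C_{r+2}$, and that $H_T$ is an embedding on $C_{r+2}$ for $|T|<k$.

Let $|S|=k$. By (2.1), $H_S$ is an embedding on each set $C_{r+2}\cap\{x_i\le d'\}$. By Lemma 2.1(i), if $H$ is close enough to $\Phi$, two points of $C_{r+2}$ with the same image under $H_S$ are within $d'-d$ of each other. So $H_S$ is an embedding on
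$$V^*=\{x\in C_{r+2}:\min_ix_i<d\}\supset V.$$

Suppose that for each such $S$ we have a smooth embedding $\psi^S$ of $U$, close to $\Phi_S$ and equal to $H_S$ on $L$. Let $w^S$ be $\psi^S-H_S$ on $U$, and zero where $\min_ix_i\le c$. Multiply it by a cutoff that equals $1$ on $C_r$ and is supported in $C_{r+1/2}$. Then $w^S$ is a smooth mapping on $\mathbf R^S$ that vanishes whenever some $x_i\le c$. Regard its values as vectors of $\mathbf R^n$ that are zero outside $S$, and put
$$H'(x)=H(x)+\sum_{|S|=k}w^S(x^S).\tag{4.1}$$

This mapping is smooth, $c$-straight and close to $\Phi$ on $C_r$. Its subfunctions in fewer than $k$ variables are those of $H$. For $|S|=k$ we have $H'_S=H_S+w^S$. On $C_r$ this equals $\psi^S$ in $U$, and it equals $H_S$ where $\min_ix_i\le c$. So its Jacobian is nonsingular on $C_r$.

By Lemma 2.1(i), we may assume that two points of $C_r$ with the same image under $H'_S$ are at distance less than $1$. Then either both have a coordinate $\le c$, or both lie in $U$. In either case they coincide. Thus $H'_S$ is an embedding on $C_r$.

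(c) For $k\ne4$, Lemma 4.1 with $\phi=\Phi_S$ and $\psi_0=H_S$ supplies the mappings $\psi^S$, provided that $H$ is close enough to $\Phi$. Hence $(\mathrm A_{k-1})$ implies $(\mathrm A_k)$ for $k\ne4$. This settles the case $n\le3$. For $n\ge4$ it remains to prove $(\mathrm A_4)$.

(d) Now $\Phi_S$ is smooth for $|S|\le4$. Given $c$ and $r$, fix
$$c=c_4<c_3<c_2<c_1<c_0<-\gamma,\qquad r_k=r+8-2k.$$
Take a grid in $\mathbf R^n$ of small mesh $h$ whose restriction to $\mathbf R^S$ is transverse to $\Phi_S$ for every $|S|\le4$. By Lemma 2.1(ii), there is a smooth $c_0$-straight $H^0$, within $h$ of $\Phi$ on $C_{r_0}$, with $H^0_S=\Phi_S$ for $|S|\le4$.

For $k=1,2,3,4$ we obtain $H^k$ from $H^{k-1}$ by (b), with $c_k$, $(c_k+c_{k-1})/2$, $c_{k-1}$ and $r_k$ in the roles of $c,d,d',r$. We use Lemma 4.2 to supply $\psi^S$. For this we must check that $H^{k-1}_S$ is adapted to $\Phi_S$ on $V^*$ when $|S|=k$.

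Assume inductively that $H^{k-1}_T$ is adapted to $\Phi_T$ on $C_{r_{k-1}}$ for $|T|<k$. Let $x\in V^*$, with $x_i\le c_{k-1}$. The components of $H^{k-1}_S(x)$ other than the $i$-th are those of $H^{k-1}_{S\setminus i}$, which is adapted. The $i$-th component has been changed in (4.1) only by terms $w^T$ with $i\in T$, and these vanish at $x$. So it still equals the $i$-th component of $\Phi_S(x)$. This is the required check.

For $k\le3$, the mappings $\psi^S$ are adapted, and hence $H^k_S$ is adapted on $C_{r_k}$. The induction therefore continues. Each correction $w^S$ is bounded by $h$ times a constant depending only on $n$. For small $h$, all the closeness requirements of (b) hold, and $H^4$ proves $(\mathrm A_4)$. ∎

**Corollary 4.4.** *Let $f$ be smooth, or let $f$ be continuous with $n\le3$. Then $f$ has the uniqueness property if and only if it is a limit of regular mappings and every solution of every $\mathrm{CP}(f,q)$ is isolated. It is* GUS *if and only if, in addition, $F$ is norm-coercive.*

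**Proof.** Necessity follows from Theorem 4.3. For sufficiency we use an argument of the kind given by Gowda and Sznajder [12]. The mapping $F$ is a limit of homeomorphisms $G^m$ of $\mathbf R^n$. Suppose that $F(x)=F(y)$ with $x\ne y$. Choose a closed ball $B$ about $x$ that contains no other point of this fibre.

For large $m$, both $G^m(x)$ and $G^m(y)$ lie in a ball about $F(x)$ that misses $G^m(\partial B)$. But $G^m(\partial B)$ separates these two points, a contradiction. The last assertion follows from [17, Theorem 2.3]. ∎

## 5. Examples

Both examples use the same observation. Let $h$ be a homeomorphism of $\mathbf R^k$, $k\le n$, that fixes every point having a nonpositive coordinate. Then
$$f(x)=\big(h(x_1,\dots,x_k),x_{k+1},\dots,x_n\big)\tag{5.1}$$
has its extension given by the same formula, so $f$ is GUS.

**Example 5.1** (For $n\ge4$, uniqueness may be lost under every accurate smoothing). There is an open set $W\subset\mathbf R^4$ that is homeomorphic but not diffeomorphic to $\mathbf R^4$ [6]. Some compact $C\subset W$ lies in no smoothly embedded closed ball of $W$. Otherwise $W$ would be an increasing union of such balls, and so diffeomorphic to $\mathbf R^4$ by (T5).

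Let $\phi:\mathbf R^4\to W$ be an orientation-preserving homeomorphism, and let $B$ be a round ball with $C\subset\phi(\operatorname{int}B)$. Choose $\delta>0$ so small that every continuous mapping within $\delta$ of $\phi$ on $B$ sends $B$ into $W$ and, by degree, covers $C$. No such mapping is a smooth embedding of $B$.

By Quinn's annulus theorem ([26]; see [10, Section 5]), a large round ball with the interior of $\phi(B)$ removed is homeomorphic to $S^3\times[0,1]$. Orientation-preserving homeomorphisms of $S^3$ are isotopic to the identity [10, Corollary 5.5]. Hence $\phi|_B$ extends to a homeomorphism $h$ of $\mathbf R^4$ with compact support. Conjugating by a translation, assume that $B$ and this support lie in the open positive orthant. Define $f$ by (5.1), and let $S=\{1,2,3,4\}$.

If $g$ is regular, then $g_S$ is a smooth embedding of $B$. So no regular mapping satisfies $|g-f|<\delta$ on $B\times\{0\}$. By Theorem 4.3, no smooth mapping with the uniqueness property satisfies this inequality either.

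Thus $f$ is GUS, but *for every smooth $g$ with $|g-f|<\delta$ on $B\times\{0\}$, in particular for every such polynomial, some $\mathrm{CP}(g,q)$ has at least two solutions.* Together with Theorem 4.3, this shows that the regular mappings are dense among the continuous GUS mappings if and only if $n\le3$.

**Example 5.2** (For $n\ge7$, the derivatives cannot be made to converge). Milnor [18] found an orientation-preserving diffeomorphism $\varphi$ of $S^6$ that does not extend to a diffeomorphism of the ball. After an isotopy, using (T5), we may assume that $\varphi$ is supported in the open positive orthant.

Let $\rho$ be smooth on $[0,\infty)$, with $\rho'(t)>0$ for $t>0$, $\rho(t)=\exp(-1/t)$ near $0$, and $\rho(t)=t$ for $t\ge\frac12$. Put
$$h(e+t\theta)=e+\rho(t)\varphi(\theta)\qquad(t\ge0,\ \theta\in S^6).$$
This is a smooth homeomorphism of $\mathbf R^7$ that fixes every point with a nonpositive coordinate. So (5.1) defines a smooth GUS mapping $f$.

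Let $S=\{1,\dots,7\}$, and let $B\subset B'$ be the round balls about $e$ of radii $\frac12$ and $1$. Suppose that a smooth $g$ satisfies (1.2) and that $g_S$ is sufficiently $C^1$-close to $h$ on $B'$. Then $g_S$ has degree one on $B'$ over each point of $g_S(B)$. Its Jacobian is positive, so each such point has exactly one preimage in $B'$. Thus $g_S$ is an embedding of $B$.

On $\partial B$, the straight-line homotopy from $g_S$ to $h$ is an isotopy of embeddings. By isotopy extension, $h|_{\partial B}$ extends to an embedding of $B$, whose image must be $B$. This contradicts the choice of $\varphi$. Hence $f$ is not a $C^1$ limit of mappings satisfying (1.2).

## 6. Concluding remarks

For smooth mappings, the strict form of Theorem 1.4, together with norm-coercivity, is a sufficient condition for uniqueness whose closure is necessary. For continuous mappings this remains true only up to dimension three. Complementarity differs here from the theory of equations, where dimension four is an isolated exception: a four-dimensional face carries the exception into every higher dimension. Theorem 3.1 shows that $P_0$-functions are not affected.

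Two questions remain open here. Our use of Sard's theorem needs several derivatives, so we have not decided whether Theorem 4.3 holds for merely differentiable or $C^1$ mappings when $n\ge4$. We have also not decided whether smooth GUS mappings are $C^1$ limits of regular ones for $2\le n\le6$. The separate conjecture in [17, Section 7], on the homeomorphism conditions of that paper's Section 5, is not treated.

## Appendix

We use the following published results. Here a *ball* in a smooth manifold is a smoothly embedded closed ball of full dimension.

**(T1)** (Edwards and Kirby [8, Theorem 5.1].) Let $A\subset W\subset\mathbf R^k$ with $A$ compact and $W$ open, and let $\epsilon>0$. There is $\delta>0$ such that every topological embedding $W\to\mathbf R^k$ moving points by less than $\delta$ agrees on $A$ with a homeomorphism of $\mathbf R^k$ moving points by less than $\epsilon$.

**(T2)** (Smoothing.) Let $\phi$ be a topological embedding of an open set $U\subset\mathbf R^k$ in $\mathbf R^k$ that is a smooth embedding near a relatively closed set $L$. Suppose that $k\le3$, or that $k\ge5$ and $L$ is a polyhedral deformation retract of $U$. Then $\phi$ is a uniform limit of smooth embeddings that agree with it near $L$.

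For $k\le3$ this is the uniqueness of smooth structures in its relative form [13, 19, 24]; see also [14, Essay V, Section 5]. For $k\ge5$, the concordance classes of smooth structures on $U$ relative to $L$ correspond to homotopy classes of mappings $U\to\mathrm{TOP/O}$ relative to $L$ [14, Essay IV, Theorem 10.1], and under our hypothesis there is only one. Concordant structures differ by an arbitrarily small isotopy relative to $L$ [14, Essay I, Theorem 4.1]. One applies this to the standard structure and the structure pulled back by $\phi$.

**(T3)** A compact region of $\mathbf R^m$ bounded by a bicollared sphere is homeomorphic to a ball [1]. For $m\le3$, a smooth manifold homeomorphic to a ball is diffeomorphic to it [19, 24]. For $m\le4$, every diffeomorphism of $S^{m-1}$ extends over the ball [2, 30]. By uniqueness of collars, the extension may be prescribed near the boundary.

**(T4)** (Morse [22]; see also [16].) Let $D\subset\mathbf R^m$ be a ball. Let $\psi$ be a smooth embedding of a neighbourhood of $\partial D$ in $\mathbf R^m$ that carries the inner side of $\partial D$ to the inner side of $\psi(\partial D)$. Then $\psi$, restricted to a smaller neighbourhood, extends to a homeomorphism of $D$ onto the closed region bounded by $\psi(\partial D)$ that is a diffeomorphism except at one interior point at most.

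**(T5)** (The disc theorem [25].) Two orientation-preserving smooth embeddings of a ball in the interior of a connected oriented manifold differ by an ambient isotopy.

**Lemma A.1.** *Let $\psi$ be a topological embedding of an open set $W\subset\mathbf R^4$ in $\mathbf R^4$ that is a local diffeomorphism outside a finite set $Z$. Let $A\subset W$ be a smooth arc from $z\in Z$ to $z'$, with $A\cap Z=\{z\}$. Then $\psi$ can be changed, by an arbitrarily small amount and only in an arbitrarily small neighbourhood of $A$, to a topological embedding that is a local diffeomorphism outside $(Z\setminus\{z\})\cup\{z'\}$.*

**Proof.** (a) We may assume that $W$ is connected and that $\psi$ preserves orientation. If $D\subset W$ is a ball with $\partial D\cap Z=\emptyset$, then $\psi(D)$ is a compact smooth manifold bounded by a copy of $S^3$. Let $\Sigma(\psi,D)$ be the closed oriented smooth manifold obtained by attaching a ball to it.

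Suppose that $D_1,\dots,D_l\subset\operatorname{int}D$ are disjoint balls whose interiors cover $Z\cap D$. Since $\psi$ is a diffeomorphism on the region between them and $\partial D$,
$$\Sigma(\psi,D)\cong\Sigma(\psi,D_1)\,\#\cdots\#\,\Sigma(\psi,D_l).\tag{A.1}$$
In particular, $\Sigma(\psi,D)$ is the same for all small balls about a given point. We call it the *type* of that point.

If $\Sigma(\psi,D)\cong S^4$, then $\psi(D)$ is a ball by (T5). By (T3), we can then replace $\psi|_D$ by a diffeomorphism onto $\psi(D)$ that agrees with $\psi$ near $\partial D$.

(b) Let $\Sigma$ be the type of $z$, and let $D$ be a small round ball about $z$. Regard $\mathbf R^4$ as part of $S^4$ and apply (T4) to the exterior of $D$. This extends $\psi|_D$ to a homeomorphism $\tau$ of $S^4$ that is a diffeomorphism except at $z$ and at one further point, of type $\Sigma^*$ say.

By (T5), after composing with a diffeomorphism we may assume that $\tau$ is the identity near a ball containing neither point. Applying (A.1) to the complementary ball gives $\Sigma\#\Sigma^*\cong S^4$.

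Transporting $\tau$ by a diffeomorphism, we obtain the following. For any ball $B$ and any two distinct interior points, there is a homeomorphism of $B$ that is the identity near $\partial B$ and a diffeomorphism away from the two points, where its types are $\Sigma^*$ and $\Sigma$, respectively.

(c) Choose closely spaced points $z=p_0,p_1,\dots,p_{2m}=z'$ in order along $A$. For $1\le i\le m$, let $B_i$ be a thin ball about the subarc from $p_{2i-1}$ to $p_{2i}$. Take these balls disjoint from each other and from $Z$. On each $B_i$, precompose $\psi$ with a homeomorphism from (b). The resulting embedding $\psi_1$ has type $\Sigma$ at the even-numbered points and type $\Sigma^*$ at the odd-numbered ones.

For $0\le i<m$, let $D_i$ be a thin ball about the subarc from $p_{2i}$ to $p_{2i+1}$. Take these balls disjoint and containing no other exceptional points. By (A.1), $\Sigma(\psi_1,D_i)\cong S^4$. So, by (a), we can replace $\psi_1$ on each $D_i$ by a diffeomorphism with the same image.

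The only exceptional point left on $A$ is $z'$. The final mapping is $\psi\circ\omega$, where $\omega$ is a homeomorphism supported in the balls $B_i$ and $D_i$. Since each family is disjoint, $\omega$ moves points by at most twice the largest diameter of these balls, which we can make as small as we please. ∎
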